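# Look Before You Skip: Monetizing Foresight in Mobile Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many mobile games put rewards behind wait timers and sell the right to skip them. Lundy et al. (2024) study this market for players who consider one task at a time. We ask what happens when players see the whole queue of tasks, so that one skip brings every later reward forward. Players have private discount factors and price-insensitive values, and the designer commits to prices. Our main results assume that she counts undiscounted payments and that there is no churn.

For arbitrary rewards, timers and type distributions, we give an exact formula for the optimal revenue over all pricing schemes that players are free to leave. One posted price per timer, computed from cumulative waiting times, always earns half of this optimum, and one half is tight. In a long game of identical unit tasks, with finite mean patience, optimal skip prices collect all of the game's value except $2\hat\mu+O(1+\sqrt{\hat\mu})$, where $\hat\mu$ is an ironed mean of patience. The best constant price leaves an amount that grows logarithmically with the length of the game. Finally, with churn, designer discounting and unit timers, anonymous skip prices earn a third of what personalized skip prices earn if impatience has a monotone hazard rate.

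## 1 Introduction

Progress in a free-to-play game is often a queue of timers. One building must be finished before the next can be started, and the game offers to end each wait for a fee. Lundy et al. (2024) model these *skips* by giving each player a private discount factor $\gamma$. Waiting out a unit timer turns a reward $v$ into $\gamma v$, so the player will pay up to $(1-\gamma)v$ to avoid the wait. Their players are myopic, which suits games that hide future timers.

Yet upgrade trees can be looked up, and committed players plan around them. To such a player a skip is a different product, because it advances everything behind the timer. If she expects to wait through $n$ identical tasks, she will pay $(1-\gamma^n)v$ to skip the first. She will pay more if later skips are cheap, and she may pay more for a skip than its reward is worth. Her demand for each skip depends on all later prices, and she need not buy more skips when she is less patient. How should a designer price such a queue, and how much can she earn?

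We show that this problem has a clean solution. To the best of our knowledge it has not been studied before. The key quantity is a player's *horizon* $y=1/\ln(1/\gamma)$, the delay that shrinks a reward by a factor of $e$. Optimal revenue depends on the population only through the least concave majorant of the distribution of horizons.

The paper proceeds as follows. Section 2 reviews related work and Section 3 sets out the model. Until Section 5.3 there is no churn and the designer does not discount.

Section 4 treats arbitrary tasks and type distributions. Theorem 4.3 gives the exact optimal revenue over a class of schemes that includes lotteries, entry fees, refunds and prices that change as a timer runs down. Theorem 4.6 shows that a simple rule earns half of it: choose the marginal buyer of each skip as if its timer were the total wait since the game began. Proposition 4.7 shows that one half is tight.

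Section 5 treats $n$ identical tasks, with horizons of finite mean $\mu$. As $n$ grows, a designer who knows types leaves about $\mu$ of the game's value uncollected, and the best constant price leaves about $\mu\ln n$. Theorem 5.4 shows that optimal skip prices leave $2\hat\mu+O(1+\sqrt{\hat\mu})$, where $\hat\mu\le\mu$ is the mean of the concave majorant. Our prices overcharge slightly at the start and then give skips away, apart from occasional tolls. Section 5.3 proves two coarser guarantees in the presence of churn, and Section 6 concludes.

## 2 Related Work

The closest work is that of Lundy et al. (2024), whose insensitive players we adopt. For myopic players who may churn, they show that knowing types can be worth an unbounded factor. They give a simple scheme that earns a $1/e$ fraction of known-types revenue under a monotone hazard rate (MHR) and a regularity condition on retention. They also show by example that several prices within one task can beat a single price. Our main guarantees need no hazard rate condition, but they do not cover churn. Their special case $n=1$ shows that the advantage of several prices within a task is exactly a factor of two in the worst case.

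The use of delay to screen buyers goes back to Stokey (1979). Deng et al. (2023) and Correa et al. (2024) study buyers with private values and public discounting. Yang (2021) and Burkett and Woodward (2025) allow private discounting in the sale of a single good. Liu et al. (2023) study private linear costs of time, and their description of payments by tangents to a concave function has the same geometry as our deposit menus. Our player differs in that she already owns a stream of future rewards, and buys earlier access to it through a chain of interdependent offers.

Because she can wait for free, her outside option depends on her type (Jullien, 2000). Dworczak and Muir (2024) extend the ironing of Myerson (1981) to linear screening problems with such outside options. The ironing step in Theorem 4.3 is an instance of that technique, and we do not claim it as new. What is new is the reduction from dated payment streams to such a linear problem, and the conversion of its solution into skip prices.

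Charging early and repaying late is familiar from deferred compensation (Lazear, 1979) and bank account mechanisms (Mirrokni et al., 2016). Our factor of two compares optimal revenue with the revenue from selling the rewards separately, in the spirit of Babaioff et al. (2020). For general correlated values that gap is unbounded (Hart and Nisan, 2019).

## 3 Our Model

A game consists of tasks $1,\dots,n$, played in order. Task $i$ has a timer $t_i>0$ and a reward $v_i\ge0$. We write $T_i=t_1+\dots+t_i$ and $V=\sum_i v_i>0$. Rewards do not depend on prices, so players are insensitive in the sense of Lundy et al., with the minimum price normalized to zero.

A player has a private type $\gamma\in(0,1)$ drawn from an arbitrary distribution $F$. She discounts a reward or payment at date $s$ by $\gamma^s=e^{-s/y}$, where $y$ is her horizon. We refer to a type by either $\gamma$ or $y$, and write $G$ for the distribution function of $y$.

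**Definition 3.1.** Under *skip prices* $p_1,\dots,p_n\ge0$, announced in advance, a player may pay $p_i$ to finish task $i$ instantly. Her value on reaching task $i$ is given by $W_{n+1}=0$ and
$$W_i=\max\big\{\gamma^{t_i}(v_i+W_{i+1}),\ v_i+W_{i+1}-p_i\big\}.$$
She skips task $i$ exactly when $p_i\le(1-\gamma^{t_i})(v_i+W_{i+1})$.

Deleting $W_{i+1}$ from the last condition gives the myopic player. Revenue is the expected sum of payments. The designer does not discount time spent waiting, as in the multiple-price example of Lundy et al. If the game may end after each task with a publicly known probability, we can multiply each reward and price by the probability of reaching its task, and Section 4 applies unchanged.

We will compare skip prices with a much larger class of schemes. A *plan* consists of a nonnegative measure $\rho$ on $[0,\infty)$ of mass at most $V$, recording when rewards arrive, and a finite signed measure $\pi$, recording when payments are made. Negative payments are refunds, and a lottery is represented by its expected measures. Type $\gamma$ gets utility $\int\gamma^s\,d(\rho-\pi)(s)$ from the plan.

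**Definition 3.2.** A *pricing scheme* assigns a plan to every type, subject to three conditions.

1. No type prefers another type's plan.
2. Each type's utility $U(y)$ is at least $\sum_i v_i\gamma^{T_i}$, her utility from never paying.
3. No type wants to abandon her plan: $\int_{(t,\infty)}\gamma^{s-t}\,d(\rho-\pi)(s)\ge0$ for all $t\ge0$.

The total payment of type $y$ is $P(y)=\pi([0,\infty))$, which we require to be measurable. We write $\mathrm{OPT}$ for the supremum of $\mathbf E[P(y)]$ over all pricing schemes.

These conditions hold whenever players can imitate one another, play for free and uninstall the game. In particular, they hold for skip prices and for the complex pricing schemes of Lundy et al.

We write $\hat H$ for the least concave majorant on $[0,\infty)$ of a bounded nondecreasing function $H$. Then $\hat G$ is a continuous distribution function with $\hat G(0)=0$. For $a,\eta\ge0$, we will use the implication
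$$H_1(u)\le H_2(u+a)+\eta\ \text{ for all }u\ge 0\quad\Longrightarrow\quad \hat H_1(u)\le\hat H_2(u+a)+\eta\ \text{ for all }u\ge 0. \tag{1}$$
It holds because $\hat H_2(u+a)+\eta$ is a concave majorant of $H_1$.

## 4 Optimal Pricing for Arbitrary Tasks

We first reduce the incentive constraints to one linear inequality. We then use it to find $\mathrm{OPT}$ exactly, and finally show that skip prices earn half of that amount.

### 4.1 The Optimal Revenue

Let $K(y)=\sum_i v_i(1-e^{-T_i/y})$ be the cost to type $y$ of waiting through the whole game. Put $L(y)=yK(y)$ and $L(0)=0$. Then
$$L'(y)=\sum_i v_i\int_0^{T_i/y}xe^{-x}\,dx,$$
so $L$ is increasing and concave.

**Lemma 4.1.** *In any pricing scheme, let $\Phi(y)=y\,(V-U(y))$ and $\Phi(0)=0$. Then $\Phi\le L$, and for all $0\le y'<y$,*
$$\Phi(y)-\Phi(y')\ge(y-y')P(y).$$

*Proof.* The bound $\Phi\le L$ restates condition 2. Fix the plan of type $y$ and let $\lambda=1/y$. Let $Z(\lambda')=\int e^{-\lambda's}\,d(\rho-\pi)(s)$ be the value of this plan at discount rate $\lambda'\ge0$, and let $C(t)\ge0$ be the integral in condition 3. We have
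$$e^{-\lambda's}-e^{-\lambda s}=(\lambda-\lambda')\int_0^s e^{-\lambda't}e^{-\lambda(s-t)}\,dt,$$
so Fubini's theorem gives
$$Z(\lambda')-U(y)=(\lambda-\lambda')\int_0^\infty e^{-\lambda't}C(t)\,dt. \tag{2}$$
Let $I=\int_0^\infty C(t)\,dt$. Taking $\lambda'=0$ in (2) and using $Z(0)\le V-P(y)$, we get
$$0\le I\le\Phi(y)-yP(y).$$
This proves the case $y'=0$. For $y'>0$, take $\lambda'=1/y'>\lambda$. Condition 1 and (2) give $U(y')\ge Z(\lambda')\ge U(y)-(\lambda'-\lambda)I$. Therefore
$$\Phi(y')\le\frac{y'}{y}\Phi(y)+\Big(1-\frac{y'}{y}\Big)I\le\Phi(y)-(y-y')P(y).\qquad\square$$

**Proposition 4.2.** *A designer who knows that a player has type $y$ earns at most $K(y)$ from her, and skip prices attain this bound.*

*Proof.* The case $y'=0$ of Lemma 4.1 does not use condition 1, and it gives $P(y)\le K(y)$. The prices $p_i=(1-\gamma^{t_i})\sum_{j\ge i}v_j\gamma^{T_j-T_i}$ leave the player indifferent at every timer. She therefore skips them all and keeps utility $\sum_i v_i\gamma^{T_i}$, so she pays $K(y)$. $\square$

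**Theorem 4.3.** *For all rewards, timers and type distributions,*
$$\mathrm{OPT}=\sum_{i=1}^n v_i\int_0^\infty\hat G(T_i/x)\,xe^{-x}\,dx.$$

*Proof.* Write $B(H)$ for the right-hand side with $H$ in place of $\hat G$. If $H$ is continuous, bounded and nondecreasing with $H(0)=0$, Fubini's theorem gives $B(H)=\int L'\,dH$.

*Upper bound.* Fix a scheme, and suppose first that $G$ has finite support. Then $\hat G$ is piecewise linear, with vertices $0=b_0<b_1<\dots<b_m$ and slopes $\sigma_1>\dots>\sigma_m>\sigma_{m+1}=0$. The points $b_1,\dots,b_m$ lie in the support, and $\hat G=G$ at every vertex.

Payments need not be monotone in type, so we pass to an envelope. For $u\in(b_{j-1},b_j]$, let $P^*(u)$ be the largest value of $P$ at a support point in $[u,b_j]$. This is a non-increasing step function on $(b_{j-1},b_j]$. Its maximal intervals of constancy have the form $(u',u'']$, where $u''$ is a support point and $P^*=P(u'')$ on the interval. Applying Lemma 4.1 to each such interval and summing gives
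$$\int_{b_{j-1}}^{b_j}P^*(u)\,du\le\Phi(b_j)-\Phi(b_{j-1}).$$
Since $G\le\hat G$ with equality at both endpoints, and $P^*$ is non-increasing,
$$\int_{(b_{j-1},b_j]}P\,dG\le\int_{(b_{j-1},b_j]}P^*\,dG\le\int_{(b_{j-1},b_j]}P^*\,d\hat G\le\sigma_j\big(\Phi(b_j)-\Phi(b_{j-1})\big).$$
Summing by parts over $j$ yields
$$\mathbf E[P]\le\sum_j(\sigma_j-\sigma_{j+1})\Phi(b_j)\le\sum_j(\sigma_j-\sigma_{j+1})L(b_j)=\int L'\,d\hat G=B(\hat G).$$

For general $G$, apply this bound to the same scheme and the empirical distribution $G_k$ of $k$ independent samples. Since $P\le V$, the left side tends almost surely to $\mathbf E[P]\in[-\infty,V]$. By (1) and the Glivenko–Cantelli theorem, $\hat G_k\to\hat G$ uniformly almost surely, so the right side tends to $B(\hat G)$.

*Lower bound.* Fix $\delta>0$ and a large $N$. Let $y_\delta=\delta/(1-e^{-\delta/y})$, which lies in $[y,y+\delta]$. Let $\tilde y\le y+2\delta$ be $y_\delta$ rounded up to a multiple of $\delta$. Let $H$ be the least concave majorant of $u\mapsto\Pr[\tilde y\le\min(u,N)]$, with vertices $0=b_0<\dots<b_m$. Let $u\mapsto P_ju+A_j$ be the line that agrees with $L$ at $b_{j-1}$ and $b_j$. Since $L$ is increasing and concave with $L(0)=0$, we have $P_j,A_j\ge0$.

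We offer the free plan and $m$ others. Plan $j$ delivers every reward at date $0$, charges $P_j+A_j/\delta$ at date $0$, and refunds $A_j/\delta$ at date $\delta$. All of these plans satisfy condition 3. The utility of type $y$ from plan $j$ is
$$V-\frac{P_jy_\delta+A_j}{y_\delta}.$$
Suppose $y_\delta\in(b_{j-1},b_j]$. By concavity, line $j$ is the lowest of the $m$ lines at $y_\delta$, and it lies weakly below $L$ there. Plan $j$ therefore gives utility at least $V-K(y_\delta)\ge V-K(y)$ and is a best choice, so we assign it. Every other type takes a best plan and pays a nonnegative total.

The vertices are multiples of $\delta$, so $y_\delta\in(b_{j-1},b_j]$ has probability $H(b_j)-H(b_{j-1})$. Revenue is thus at least
$$\sum_jP_j\big(H(b_j)-H(b_{j-1})\big)=\int L'\,dH=B(H).$$
By (1), $H(u+2\delta)\ge\hat G(u)-\Pr[y+2\delta>N]$. Letting $N\to\infty$ and then $\delta\to0$ gives $\mathrm{OPT}\ge B(\hat G)$. $\square$

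The near-optimal schemes in this proof screen players with a *refundable deposit*. Impatient players pay a high fee outright. Patient players pay less, and prove their patience by leaving a large sum with the designer for a short time. These deposits grow without bound as $\delta\to0$, so we next ask what ordinary prices can do.

### 4.2 Simple Skip Pricing

Let
$$R(T)=\max_{\gamma\in(0,1)}(1-\gamma^T)F(\gamma)$$
be the monopoly revenue from one unit reward behind one timer of length $T$. The maximum is attained and positive, because the objective is upper semicontinuous, is not identically zero, and tends to zero at both endpoints. The best skip prices for myopic players earn $\sum_iv_iR(t_i)$. We show that foresight lets the designer replace each $t_i$ by $T_i$.

**Definition 4.4 (Cumulative Myerson (CM) Pricing).** Given cut-off types $\gamma_1\le\dots\le\gamma_n$, put $d_i=\gamma_i^{t_i}$. The associated *cut-off prices* are defined by $w_{n+1}=0$ and
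$$p_i=(1-d_i)(v_i+w_{i+1}),\qquad w_i=d_i(v_i+w_{i+1}).$$
*CM pricing* takes each $\gamma_i$ to be a maximizer in the definition of $R(T_i)$.

The CM cut-offs are automatically ordered. For $T'>T$, the ratio $(1-\gamma^{T'})/(1-\gamma^T)$ is strictly increasing in $\gamma$, since it is the slope of the chord of the strictly convex function $x^{T'/T}$ between $\gamma^T$ and $1$. Hence no maximizer for $T'$ lies below a maximizer for $T$.

**Lemma 4.5.** *Cut-off prices earn at least $\sum_jv_jQ_j$, where $Q_0=0$ and $Q_j=(1-d_j)F(\gamma_j)+d_jQ_{j-1}$.*

*Proof.* Let $\gamma\le\gamma_k$. We show by backward induction that, for every $i\ge k$, this player skips task $i$ and has $W_i=w_i$. If $W_{i+1}=w_{i+1}$, then $\gamma\le\gamma_i$ gives $p_i\le(1-\gamma^{t_i})(v_i+W_{i+1})$. She therefore skips, and $W_i=v_i+w_{i+1}-p_i=w_i$.

Skip $i$ thus sells with probability at least $F(\gamma_i)$. Since $v_i+w_{i+1}=\sum_{j\ge i}v_jd_{i+1}\cdots d_j$, revenue is at least
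$$\sum_jv_j\sum_{i\le j}F(\gamma_i)(1-d_i)\,d_{i+1}\cdots d_j=\sum_jv_jQ_j.\qquad\square$$

**Theorem 4.6.** *For all rewards, timers and type distributions, CM pricing earns at least*
$$\sum_iv_iR(T_i)\ \ge\ \tfrac12\,\mathrm{OPT}.$$

*Proof.* We first show by induction that $Q_j\ge R(T_j)$, with $T_0=0$ and $R(0)=0$. The cut-off $\gamma_j$ is a feasible choice for a timer of length $T_{j-1}$. Hence $Q_{j-1}\ge R(T_{j-1})\ge(1-\gamma_j^{T_{j-1}})F(\gamma_j)$, and
$$Q_j\ge F(\gamma_j)\Big(1-\gamma_j^{t_j}+\gamma_j^{t_j}\big(1-\gamma_j^{T_{j-1}}\big)\Big)=(1-\gamma_j^{T_j})F(\gamma_j)=R(T_j).$$
Lemma 4.5 now gives the first claim.

For the second, the definition of $R$ implies
$$G(y)\le\frac{R(T)}{1-e^{-T/y}}\le R(T)\Big(1+\frac yT\Big).$$
The right side is affine in $y$, so it also bounds $\hat G$. By Theorem 4.3,
$$\mathrm{OPT}\le\sum_iv_iR(T_i)\int_0^\infty\Big(1+\frac1x\Big)xe^{-x}\,dx=2\sum_iv_iR(T_i).\qquad\square$$

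The quantity $\sum_iv_iR(T_i)$ is what the designer would earn if she could sell instant access to each reward separately. The timers do not allow this, since no reward can be collected before its predecessor. The theorem shows that she can earn this amount anyway. It also shows that foresight never lowers the optimal revenue from skip prices, because $R(T_i)\ge R(t_i)$.

**Proposition 4.7.** *The factor $1/2$ cannot be improved for CM pricing, even against the best skip prices. Nor can it be improved for the best skip prices against $\mathrm{OPT}$.*

*Proof.* Take two tasks with rewards $(0,1)$ and timers $(\epsilon,1-\epsilon)$, for small $\epsilon$. A player is a whale, of type $\gamma_w=\epsilon^{1/\epsilon}$, with probability $\epsilon$. Otherwise she is a minnow, of type $\gamma_m=1-\epsilon(1-\epsilon)$.

Since $\epsilon(1-\gamma_w)>1-\gamma_m$, we have $R(1)\le\epsilon$, and both CM cut-offs equal $\gamma_w$. Minnows then refuse the second skip, and the first costs at most $\gamma_w^{1-\epsilon}=o(\epsilon)$. CM pricing therefore earns at most $\epsilon+o(\epsilon)$.

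Now use the cut-offs $(\gamma_w,\gamma_m)$. They give $Q_1=\epsilon(1-\epsilon)$ and $d_2=1-\epsilon+O(\epsilon^2)$. By Lemma 4.5 they earn at least $Q_2=2\epsilon-O(\epsilon^2)$.

For the second claim, merge the two timers into one task. The two prices still form a pricing scheme, while a single skip price earns at most $R(1)\le\epsilon$. $\square$

## 5 Optimal Pricing for Long Games

We now consider identical tasks, with $v_i=t_i=1$, and let $n$ grow. Here skip prices can do much better than half of the optimum, so we measure the *shortfall*: the game's total value $n$ minus revenue. Let $\mathrm{OPT}_n$ and $\mathrm{SKIP}_n$ be the optimal revenues from pricing schemes and from skip prices, respectively.

In Sections 5.1 and 5.2 we assume that $\mu=\mathbf E[y]$ is finite. We write $\hat\mu=\int_0^\infty(1-\hat G(u))\,du\le\mu$ for the mean of $\hat G$. We also write $z=1/(1-\gamma)$, which lies in $[y,y+1]$.

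### 5.1 Two Baselines

By Proposition 4.2, the shortfall with known types is $\mathbf E[\gamma+\dots+\gamma^n]$. This tends to $\mathbf E[z]-1\in[\mu-1,\mu]$. A constant price does not achieve a bounded shortfall.

**Proposition 5.1.** *The best constant skip price has shortfall $(1+o(1))\,\mu\ln n$.*

*Proof.* A player who waits on the last $k-1$ tasks will pay up to $1-\gamma^k$ for the preceding skip. A price of $1$ or more therefore never sells, and a price of $0$ earns nothing.

At price $1-\delta$ with $0<\delta<1$, she waits on the $k$-th task from the end for each $k<y\ln(1/\delta)$. She skips every earlier task, because each skip raises $W$ by $\delta$. If she waits on $J$ tasks, her shortfall is $n\delta+(1-\delta)J$. Taking $\delta=1/n$ gives an expected shortfall of at most $1+\mu\ln n$.

Conversely, any $\delta\ge(\ln n)^2/n$ has shortfall at least $(\ln n)^2$. Any smaller $\delta$ has $J\ge\min\{n,\ y\ln(n/(\ln n)^2)-1\}$, and Fatou's lemma completes the proof. $\square$

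### 5.2 Toll Pricing

In a long game, skip prices can imitate the deposits of Theorem 4.3. Early prices slightly above $1$ collect the deposit, and free skips return it. While it is being returned, we place a few expensive timers. Waiting on one of them delays the rest of the refund, which only patient players will accept.

Define the *stake* at task $i$ as $s_i=1+\sum_{k>i}(1-p_k)$. It is the value of finishing task $i$ to a player who skips everything afterwards.

**Definition 5.2 (Toll Pricing).** Fix an integer $M\ge1$ and multiples $0=b_0<b_1<\dots<b_m$ of $M$, with $m\ge1$. Put
$$\kappa=1+\frac2M,\qquad q=1+\frac1{M+1},\qquad\Delta_0=\kappa b_1,\qquad\Delta_j=\kappa(b_{j+1}-b_{j-1})\quad(1\le j<m).$$
Let $\Lambda=\sum_{j=0}^{m-1}\Delta_j=\kappa(b_{m-1}+b_m)$ and $A=\max_{0\le j<m}b_j\Delta_j$. For $n\ge\Lambda+(M+2)A$, set prices as follows.

1. Work backwards from task $n$, taking $j=1,\dots,m-1$ in nondecreasing order of $b_j\Delta_j$. For each $j$, make tasks free until reaching one with stake $b_j\Delta_j$. Price that task at $\Delta_j$ and call it *toll $j$*.
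2. Price each of the first $D=\lfloor(n-\Lambda)/q\rfloor$ tasks at $q$.
3. Make all remaining tasks free.

These prices are well defined. Each $\Delta_j$ is a positive integer, $s_n=1$, and $s_{i-1}=s_i+1-p_i$. Going backwards, the stake rises by one across a free task and does not rise across a toll, so step 1 reaches each target exactly. Step 1 uses at most $A+\Lambda$ tasks. Since $1/q=1-1/(M+2)$, we have $D\le n-\Lambda-A$, so steps 1 and 2 do not overlap.

For $u\in(b_{j-1},b_j]$, let $\ell(u)=\kappa(b_{j-1}+b_j)$. Equivalently, $\ell(u)$ is the sum of $\Delta_j$ over all $j\ge0$ with $b_j<u$.

**Lemma 5.3.** *Under toll pricing, a player with $z\le b_m$ has shortfall at most $\ell(z)+2$. A player with $z>b_m$ has shortfall at most $(2M+12)z$.*

*Proof.* Let $w_i=\sum_{k\ge i}(1-p_k)$ be the value of skipping everything from task $i$ on. Let $g_i=W_i-w_i$ be the player's gain from being allowed to wait. Definition 3.1 gives $g_{n+1}=0$ and
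$$g_i=g_{i+1}+\Big(p_i-\frac{s_i+g_{i+1}}z\Big)^+. \tag{3}$$
She waits at task $i$ exactly when $s_i+g_{i+1}<zp_i$. Her shortfall is $w_1$ plus the prices of the tasks on which she waits. The choice of $D$ gives $\Delta_0\le w_1<\Delta_0+2$. For $i\le D$ we have $s_i=w_1+q+(i-1)/(M+1)$.

Suppose $z\le b_m$, and let $\mathcal J=\{j\ge1:b_j<z\}$, so that $|\mathcal J|\le z/M$. Toll $j$ has stake $b_j\Delta_j$ and gains are nonnegative, so she can wait at toll $j$ only if $j\in\mathcal J$. It therefore suffices to show that she skips each of the first $D$ tasks.

Let $g=g_{D+1}$. By (3), $g_{i+1}\le g$ at every toll $i$, and so
$$g\ge\sum_{j\in\mathcal J}\Big(\Delta_j-\frac{b_j\Delta_j+g}z\Big)\ge\frac1z\int_0^z\ell(u)\,du-\Delta_0-\frac gM.$$
The function $z\mapsto\int_0^z\ell$ interpolates $\kappa z^2$ linearly between the points $b_j$, so it is at least $\kappa z^2$. Hence $(1+1/M)(g+\Delta_0)\ge\kappa z$, which is the inequality $g+\Delta_0\ge qz$. For $i\le D$ it follows that $s_i+g_{i+1}\ge\Delta_0+g\ge qz$, so she skips task $i$. Her shortfall is at most $\Delta_0+2+\sum_{j\in\mathcal J}\Delta_j=\ell(z)+2$.

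Now suppose $z>b_m$. She waits at a task $i\le D$ only if $s_i<qz$, which forces $i\le(M+2)z$. Each such wait adds $q\le2$ to her shortfall. The tolls and $w_1$ together add at most $\Lambda+2\le6z+2z$. The total is at most $(2M+12)z$. $\square$

**Theorem 5.4.** *For identical unit tasks and every type distribution with $\mu<\infty$,*
$$2\hat\mu-1\ \le\ \lim_{n\to\infty}(n-\mathrm{OPT}_n)\ \le\ \limsup_{n\to\infty}(n-\mathrm{SKIP}_n)\ \le\ 2\hat\mu+6\sqrt{\hat\mu}+14.$$

*Proof.* By Theorem 4.3,
$$n-\mathrm{OPT}_n=\int_0^\infty\sum_{i=1}^n\big(1-\hat G(i/x)\big)\,xe^{-x}\,dx.$$
The sum increases with $n$, and comparison with an integral shows that its limit is at least $x\hat\mu-1$. The limit in the statement therefore exists and is at least $2\hat\mu-1$. The middle inequality holds because skip prices are a pricing scheme.

For the last inequality, fix $M$ and a multiple $N$ of $M$. Let $\tilde z=\min\{N,M\lceil z/M\rceil\}$, and let $H$ be the least concave majorant of its distribution function. Use toll pricing with the vertices $b_j$ of $H$, which is possible for all large $n$. Since $H$ agrees with the distribution function of $\tilde z$ at its vertices and is linear between them,
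$$\mathbf E[\ell(\tilde z)]=\kappa\sum_j(b_{j-1}+b_j)\big(H(b_j)-H(b_{j-1})\big)=2\kappa\int u\,dH(u).$$
We have $\tilde z\le y+M+1$, so (1) gives $\int u\,dH(u)\le\hat\mu+M+1$.

Almost every player with $z\le N$ has $z\le\tilde z\le b_m$, and hence $\ell(z)\le\ell(\tilde z)$. Every player with $z>N$ has $z>b_m$. Lemma 5.3 now gives
$$\limsup_{n\to\infty}(n-\mathrm{SKIP}_n)\le2\kappa(\hat\mu+M+1)+2+(2M+12)\,\mathbf E\big[z\,\mathbf 1\{z>N\}\big].$$
The last term vanishes as $N\to\infty$. The rest is at most $2\hat\mu+2M+4\hat\mu/M+12$. Taking $M=\lceil\sqrt{2\hat\mu}\,\rceil$ gives the stated bound. $\square$

When horizons have a non-increasing density, $\hat\mu=\mu$. For large $\mu$, not knowing types then doubles the shortfall, to leading order. In this case the designer has little use for the prior, because a factor close to two is achievable player by player.

**Corollary 5.5.** *Let $N$ be a positive multiple of $M$, and let $n\ge2(M+3)^2N$. There are skip prices that do not depend on $F$, take only the values $0$, $1+\frac1{M+1}$ and $2M+4$, and collect at least*
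$$n-\Big(2+\frac4M\Big)z-M-4$$
*from every player with $z\le N$.*

*Proof.* Use toll pricing with $b_j=jM$ and $b_m=N$. Every toll costs $2M+4$. We have $\Lambda\le6N$ and $A\le2(M+2)N$, so $n$ is large enough. Finally $\ell(z)\le\kappa(2z+M)$, and Lemma 5.3 applies. $\square$

### 5.3 Retention

Lundy et al. also let players leave for competing games. We do not determine optimal revenue in that setting, but two guarantees survive.

Let timers have unit length, and let rewards be arbitrary. After each task except the last, the player draws an outside option $r\ge0$. The draws are independent of each other and of her type, with a distribution $F_r$ of finite mean. She leaves after task $i$ if $r>W_{i+1}$. She anticipates these opportunities, so finishing task $i$ is worth
$$X_i=v_i+\mathbf E[\max(r,W_{i+1})]\quad(i<n),\qquad X_n=v_n.$$
With $\theta=1-\gamma$, she skips when $p_i\le\theta X_i$, and $W_i=\max\{\gamma X_i,\ X_i-p_i\}$. The designer weights the payment for task $i$ by $\beta^{i-1}$, where $\beta\in(0,1]$.

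**Proposition 5.6.** *Suppose that $\theta$ has a density with a monotone hazard rate. Then the optimal revenue from anonymous skip prices is at least $1/3$ of the optimal revenue from skip prices tailored to each type.*

*Proof.* Let $\mathcal R$ be the first of these suprema, and let $\varphi(\theta)$ be the supremum of revenue from a known type $\theta$. Say that a type *accepts* a price vector if she skips every task she reaches. Lowering each refused price to $\theta X_i$ leaves every $W_i$ unchanged and cannot reduce revenue. Thus $\varphi(\theta)$ is a supremum over accepted vectors.

If $\theta$ accepts $p$, then every larger type also accepts $p$, with the same values $W_i$ and the same revenue. Hence $\mathcal R\ge\varphi(\theta)e^{-h(\theta)}$, where $e^{-h(\theta)}$ is the probability of a type at least $\theta$.

Moreover, for $0<\alpha\le1$, type $\alpha\theta$ accepts $\alpha p$. Indeed, backward induction shows that every $X_i$ and $W_i$ weakly increases under this change. Retention therefore weakly increases as well, and $\varphi(\alpha\theta)\ge\alpha\varphi(\theta)$.

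By MHR, $h$ is convex with $h(0)=0$. Choose $\theta_0$ with $h(\theta_0)=1$. For $\theta\le\theta_0$ we use $\varphi(\theta)\le\mathcal Re^{h(\theta)}$. For $\theta>\theta_0$ we use $\varphi(\theta)\le(\theta/\theta_0)\varphi(\theta_0)\le e\mathcal R\,h(\theta)$. Since $h(\theta)$ is a standard exponential random variable,
$$\mathbf E[\varphi(\theta)]\le\mathcal R\int_0^1dx+e\mathcal R\int_1^\infty xe^{-x}\,dx=3\mathcal R.\qquad\square$$

**Proposition 5.7.** *Suppose that $v_i=1$ for all $i$ and that $\beta=1$. For every $F$, every $F_r$ with finite mean and every $\delta\in(0,1)$, the constant price $1-\delta$ earns at least $(1-\delta-o(1))\,n$ as $n\to\infty$.*

*Proof.* Skipping everything gives $W_i\ge\delta(n-i+1)$. Fix a type and an integer $k\ge z/\delta$. She skips each task $i\le n-k$ that she reaches, because $X_i\ge1+\delta k\ge z$. She leaves during these tasks with probability at most $\sum_{j\ge k}\Pr[r>\delta j]$. This tends to zero as $k\to\infty$, since $r$ has finite mean. Let $n\to\infty$ and then $k\to\infty$, and apply Fatou's lemma over types. $\square$

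By contrast, the myopic player of Lundy et al. compares $r$ with the utility of one task, which is at most $1$. If $\Pr[r>1]>0$, her expected total payment is at most $1/\Pr[r>1]$, however long the game lasts.

## 6 Conclusion

A player who looks ahead values a skip for everything that it brings forward. Without churn, and for a designer who does not discount, this leads to an exact formula for optimal revenue and to simple prices that earn half of it. In long games of identical tasks, ordinary skip prices match the optimal shortfall to leading order in patience. These results rely on commitment, since a designer who has collected a deposit would prefer not to return it. Two extensions seem especially worthwhile.

### 6.1 Sensitive Players

Toll pricing gives many skips away, and the sensitive players of Lundy et al. value a task less when it is cheap to skip. For them, a free skip is a costly way to return a deposit. We do not know how much of Theorem 5.4 survives this cost.

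### 6.2 Limited Foresight

Suppose that players evaluate the game one level at a time, where a level is a fixed block of tasks. Section 4 then applies to each level separately. A player who always looks a fixed number of tasks ahead is harder to analyze, because she revises her plans as she goes. Whether a version of CM pricing earns a constant fraction of optimal revenue from such players is open.
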